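\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\qedbox}{\hfill$\blacksquare$}

\begin{document}
\title{A short proof of stabilization with finite dimensional controllers
for a periodic parabolic system under small perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} L. Lei proved that a periodic solution of a linear parabolic
system survives a small perturbation of the zeroth order coefficient, provided
that a control from a fixed finite dimensional space is added. We give a short
proof, which solves one scalar equation for each eigenmode of the unperturbed
operator and then applies the contraction principle once. No theory of
approximate periodic solutions is needed. Together with elliptic unique
continuation, the same argument handles controls acting on a subdomain and on a
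set of times of positive measure. The admissible size of the perturbation then
depends on the subdomain, but not on the set of times. An example shows that the
dependence on the subdomain cannot be removed in general.

\section{Introduction}

Fix $T>0$, a bounded domain $\Omega\subset\mathbf R^N$ of class $C^2$ and a
nonempty subdomain $\omega\subset\Omega$. With $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$, the system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t+L_0y+e(x,t)y=f(x,t)&\mbox{in }Q,\\
y=0&\mbox{on }\Sigma,
\end{array}\right.
\end{equation}
where
$$
L_0y=-\sum_{i,j=1}^N\frac{\partial}{\partial x_j}
\Big(a^{ij}(x)\frac{\partial y}{\partial x_i}\Big)+c(x)y .
$$
Our hypotheses are those of Lei \cite{Lei}.

\medskip\noindent
(I): $a^{ij}=a^{ji}\in Lip(\overline\Omega)$, and for some $\lambda^*>0$,
$$
\lambda^*|\xi|^2\le\sum_{i,j=1}^Na^{ij}(x)\xi_i\xi_j\le\frac1{\lambda^*}|\xi|^2
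\qquad(x\in\Omega,\ \xi\in\mathbf R^N).
$$
(II): $c\in L^\infty(\Omega)$, $f\in L^2(Q)$ and
$e\in L^\infty(0,T;L^q(\Omega))$, where $q>\max\{N,2\}$.

\medskip
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
the norm of $L^2(\Omega)$, and we measure the perturbation by
$$
\delta=\|e\|_{L^\infty(0,T;L^q(\Omega))}.
$$
Solutions are weak solutions in the Banach space
$$
W=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)),\qquad
\|y\|_W^2=\sup_{t\in[0,T]}\|y(t)\|^2+\int_0^T\|\nabla y(t)\|^2dt .
$$
The boundary condition is thus part of the definition, and we omit it from now
on. A solution is {\it periodic} if $y(0)=y(T)$. Let $y_0\in W$ be a periodic
solution of the unperturbed system:
\begin{equation}\label{ideal}
(y_0)_t+L_0y_0=f\quad\mbox{in }Q,\qquad y_0(0)=y_0(T).
\end{equation}
Since $0$ may be an eigenvalue of $L_0$, an arbitrarily small $e$ can leave
(\ref{sys}) with no periodic solution at all. Lei \cite{Lei} showed that, for
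small $e$, a small control from a fixed finite dimensional space produces a
periodic solution near $y_0$. The aim of this paper is a simpler proof of that
result.

Let $\lambda_1\le\lambda_2\le\cdots\to\infty$ be the Dirichlet eigenvalues of
$L_0$, and let $X_1,X_2,\dots$ be corresponding eigenfunctions forming an
orthonormal basis of $L^2(\Omega)$. For $z\in L^2(\Omega)$ and $j\ge1$, put
$z_j=\langle z,X_j\rangle$. Define
$$
\U_K=\mathrm{span}_{\mathbf R}\{X_1,\dots,X_K\},\qquad
K_0=\max\{j:\lambda_j=0\},
$$
with $\U_0=\{0\}$, and with $K_0=0$ if $0$ is not an eigenvalue. Once $K$ is
chosen, we set $a_j=\langle y_0(0),X_j\rangle$ and $\vec a=(a_1,\dots,a_K)$. The
letter $C$ stands for constants that depend only on $L_0,\Omega,N,q,T,K$.
Constants written $C_\omega$ may also depend on $\omega$.

\bigskip
{\bf Theorem 1.1.} {\it Assume (I) and (II), let $y_0$ satisfy (\ref{ideal}), and
fix $K\ge K_0$. There is $\varepsilon\in(0,1)$, depending only on
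$L_0,\Omega,N,q,T,K$, such that for $\delta<\varepsilon$ exactly one pair
$(y,u)\in W\times\U_K$ satisfies
\begin{equation}\label{glob}
\left\{\begin{array}{ll}
y_t+L_0y+ey=f+u(x)&\mbox{in }Q,\\
\langle y(0),X_j\rangle=a_j&\mbox{for }j\le K,\\
y(0)=y(T).
\end{array}\right.
\end{equation}
For this pair,}
\begin{equation}\label{globest}
\|y-y_0\|_W^2+\|u\|^2\le C\delta^2\Big(|\vec a|^2+\int_Qf^2\,dxdt\Big).
\end{equation}

\medskip
Taking $K=K_0$ gives the main theorem of \cite{Lei} (Theorem 1.1 there), with
both of its estimates. The integer $K_0$ is now explicit, and the condition
$K\ge K_0$ is sharp. Indeed, if $K<K_0$ and $e=0$, then both $(y_0,0)$ and
$(y_0+X_{K_0},0)$ solve (\ref{glob}).

The second theorem concerns controls that act only on $\omega\times E$. Here
$E\subset[0,T]$ has Lebesgue measure $m(E)>0$, and $\chi_\omega,\chi_E$ denote
characteristic functions.

\bigskip
{\bf Theorem 1.2.} {\it Assume (I) and (II), let $y_0$ satisfy (\ref{ideal}), and
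fix $K\ge K_0$. There is $\varepsilon_\omega\in(0,1)$, depending only on
$L_0,\Omega,N,q,T,K$ and $\omega$, such that for $\delta<\varepsilon_\omega$ and
every $E\subset[0,T]$ with $m(E)>0$ exactly one pair $(y,u)\in W\times\U_K$
satisfies
\begin{equation}\label{loc}
\left\{\begin{array}{ll}
y_t+L_0y+ey=f+\chi_\omega(x)\chi_E(t)u(x)&\mbox{in }Q,\\
\langle y(0),X_j\rangle=a_j&\mbox{for }j\le K,\\
y(0)=y(T).
\end{array}\right.
\end{equation}
For this pair,}
\begin{equation}\label{locest}
\|y-y_0\|_W^2+m(E)^2\|u\|^2\le
C_\omega\delta^2\Big(|\vec a|^2+\int_Qf^2\,dxdt\Big).
\end{equation}

\medskip
Since $m(E)\le T$, (\ref{locest}) implies both estimates of
\cite[Theorem 1.2]{Lei}, and it removes the factor $m(E)^{-2}$ from the bound on
$y-y_0$. In one respect our statement is narrower than the one printed there,
which does not list $\omega$ among the quantities that determine the smallness
threshold. This correction is necessary. The threshold obtained in the proof in
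\cite{Lei} involves both $\omega$ and $m(E)$, and Proposition 3.1 below shows
that in general no threshold works for all $\omega$, whatever $K$ is chosen.

The only earlier proof of these theorems that we know is the one in \cite{Lei}.
It rests on the existence, uniqueness and energy estimate for approximate
periodic solutions of the perturbed equation. These are established in
\cite{Lei08} by a Galerkin scheme, a contraction estimate for the high modes and
a compactness argument. The map from the control to the low modes at time $T$ is
then shown to be invertible by contradiction, and its inverse is estimated
separately. We instead find the control and the initial state together for the
{\it unperturbed} equation, where the modes decouple, and we treat $ey$ as a
source term. This replaces all of the steps just listed.

The ingredients are classical. Adding a finite dimensional correction to a
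resonant periodic problem and solving the corrected problem by contraction is the
first step of the Lyapunov--Schmidt method, in the form developed by Cesari and
Hale (see \cite{Hale}). Our observation is that Lei's control is such a
correction. Weakly perturbed periodic heat equations in one space dimension,
including the resonant case, were already treated in \cite{SV}. From \cite{Lei}
we retain the integration of the modal equations over a period and, for Theorem
1.2, the use of a Gram matrix on $\omega$.

Section 2 contains the whole proof of Theorem 1.1. The example concerning
$\omega$ occupies Section 3 and is not used in the proof of either theorem.
Theorem 1.2 is proved in Section 4.

\section{Small perturbations}

We use two standard facts. The first is the well-posedness of the unperturbed
initial value problem \cite[Section 7.1]{Evans}: for $z\in L^2(\Omega)$ and
$h\in L^2(Q)$, there is exactly one $v\in W$ with $v_t+L_0v=h$ and $v(0)=z$, and
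\begin{equation}\label{energy}
\|v\|_W\le C\Big(\|z\|+\int_0^T\|h(t)\|\,dt\Big).
\end{equation}
This form of the bound follows by Young's inequality from the energy inequality
for $\tilde v=\ex^{-t\|c\|_\infty}v$, namely
$$
\tfrac12\|\tilde v(t)\|^2+\lambda^*\int_0^t\|\nabla\tilde v\|^2ds
\le\tfrac12\|z\|^2+\sup_{[0,T]}\|\tilde v\|\int_0^T\|h\|\,ds .
$$
The second is the Sobolev embedding $H_0^1(\Omega)\subset L^{2q/(q-2)}(\Omega)$,
valid because $q>\max\{N,2\}$. With H\"older's inequality it gives
\begin{equation}\label{holder}
\|ew\|_{L^2(Q)}\le C\delta\|w\|_W\qquad(w\in W).
\end{equation}

Let $Rh\in L^2(\Omega)$ denote the value at time $T$ of the solution with source
$h$ and initial state $0$. By (\ref{energy}), $\|Rh\|\le C\int_0^T\|h\|\,dt$. For
a general initial state $z$, testing the equation with $X_j$ gives
$v_j'+\lambda_jv_j=h_j$. Hence $v_j(T)=v_j(0)$ if and only if
\begin{equation}\label{per}
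(1-\ex^{-\lambda_jT})z_j=(Rh)_j,\qquad\mbox{where}\quad
(Rh)_j=\int_0^T\ex^{-\lambda_j(T-t)}h_j(t)\,dt .
\end{equation}
Fix $K\ge K_0$. The eigenvalues $\lambda_j$ with $j>K$ are nonzero and tend to
$+\infty$, so
\begin{equation}\label{gap}
\inf_{j>K}|1-\ex^{-\lambda_jT}|>0 .
\end{equation}

\medskip
{\bf Lemma 2.1.} {\it For $g\in L^2(Q)$ and $\vec b\in\mathbf R^K$, exactly one
pair $(v,u)\in W\times\U_K$ satisfies
$$
v_t+L_0v=g+u,\qquad v_j(0)=b_j\ \ (j\le K),\qquad v(0)=v(T).
$$
Moreover, $\|v\|_W+\|u\|\le C(|\vec b|+\|g\|_{L^2(Q)})$.}

\medskip
{\it Proof.} The unknowns are $u$ and $z=v(0)$. By (\ref{per}), $v$ is periodic
if and only if
$$
(1-\ex^{-\lambda_jT})z_j=(Rg)_j+u_j\int_0^T\ex^{-\lambda_jt}dt
\qquad\mbox{for all }j\ge1 .
$$
Each of these equations contains just one unknown. For $j\le K$, the value
$z_j=b_j$ is prescribed, and the equation determines $u_j$ because the integral
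is positive. For $j>K$, we have $u_j=0$, and the equation determines $z_j$. By
(\ref{gap}), the divisors are bounded away from zero, so summing squares gives
$z\in L^2(\Omega)$ and
$$
\|z\|+\|u\|\le C(|\vec b|+\|Rg\|)\le C(|\vec b|+\|g\|_{L^2(Q)}).
$$
The bound on $v$ follows from (\ref{energy}). \qedbox

\bigskip
{\bf Proof of Theorem 1.1.} For $w\in W$, let $(\Phi(w),\Psi(w))$ be the pair
given by Lemma 2.1 for $g=f-ew$ and $\vec b=\vec a$. Then $(y,u)$ solves
(\ref{glob}) if and only if $y=\Phi(y)$ and $u=\Psi(y)$.

The difference of the pairs belonging to $w$ and $\tilde w$ solves the problem of
the lemma with $g=-e(w-\tilde w)$ and $\vec b=0$. By (\ref{holder}), there is a
constant $C_1\ge1$, depending only on $L_0,\Omega,N,q,T,K$, such that
\begin{equation}\label{lip}
\|\Phi(w)-\Phi(\tilde w)\|_W+\|\Psi(w)-\Psi(\tilde w)\|
\le C_1\delta\|w-\tilde w\|_W .
\end{equation}
Put $\varepsilon=1/(2C_1)$. For $\delta<\varepsilon$, the map $\Phi$ is a
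contraction of $W$, so (\ref{glob}) has exactly one solution $(y,u)$.

By (\ref{ideal}) and the uniqueness in Lemma 2.1,
$(\Phi(0),\Psi(0))=(y_0,0)$. In particular,
$\|y_0\|_W\le C(|\vec a|+\|f\|_{L^2(Q)})$. Taking $w=y$ and $\tilde w=0$ in
(\ref{lip}), we get
$$
\|y-y_0\|_W+\|u\|\le C_1\delta\|y\|_W
\le\tfrac12\|y-y_0\|_W+C_1\delta\|y_0\|_W .
$$
Absorbing the first term on the right proves (\ref{globest}). \qedbox

\section{An example}

We show here that the threshold in Theorem 1.2 has to depend on $\omega$. Let
$\Omega$ be the unit disc of $\mathbf R^2=\mathbf C$, let $\kappa'<\kappa$ be the
first two positive zeros of the Bessel function $J_0$, and let
$L_0=-\Delta-\kappa^2$. The facts about Bessel functions used below can be found
in \cite{Watson}.

\bigskip
{\bf Proposition 3.1.} {\it For this system, let $T>0$, $K\ge1$ and
$\varepsilon>0$ be arbitrary. There are a subdomain $\omega\subset\Omega$ and
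functions $e,f\in C^\infty(\overline\Omega)$, with $\sup|e|<\varepsilon$, such
that (\ref{ideal}) has a solution but
\begin{equation}\label{exeq}
y_t+L_0y+ey=f+\chi_\omega\chi_Eu
\end{equation}
has no periodic solution for any $u\in\U_K$ and any measurable $E\subset[0,T]$.}

\medskip
{\it Proof.} We construct a function $\varphi$ in the kernel of $L_0+e$, and then
a domain $\omega$ on which $\varphi$ is orthogonal to $\U_K$.

\smallskip
{\it Step 1: the perturbation.} For $0<s<1$, put
$$
M(x)=\frac{x-s}{1-sx},\qquad\varphi(x)=J_0(\kappa|M(x)|),\qquad
e(x)=\kappa^2\big(1-|M'(x)|^2\big).
$$
Since $M$ is a conformal automorphism of the disc, $\varphi$ is smooth on
$\overline\Omega$, vanishes on $\partial\Omega$, and satisfies
$-\Delta\varphi=\kappa^2|M'|^2\varphi$. Thus $(L_0+e)\varphi=0$. As $s\to0$,
$e\to0$ uniformly, and we fix $s$ with $\sup|e|<\varepsilon$.

With $r_0=\kappa'/\kappa$, the zero set of $\varphi$ in $\Omega$ is the circle
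$\Gamma=\{|M|=r_0\}$. Its centre is $x_0=s(1-r_0^2)/(1-s^2r_0^2)>0$, and we call
its radius $\rho$. The zeros of $J_0$ are simple, so $\nabla\varphi\ne0$ on
$\Gamma$. Also $e\varphi\not\equiv0$, because $e>0$ near the origin.

\smallskip
{\it Step 2: $X_1,\dots,X_K$ are linearly independent on $\Gamma$.} For $n\ge0$,
write $J_n(r)=r^nF_n(r^2)$ with $F_n$ entire. By separation of variables, each
$X_j$ is a finite linear combination of the functions
$$
\psi_{n,\mu}=\left\{\begin{array}{ll}
x^nF_n(\mu^2x\bar x),&n\ge0,\\
\bar x^{|n|}F_{|n|}(\mu^2x\bar x),&n<0,
\end{array}\right.\qquad n\in\mathbf Z,\ \mu>0 .
$$
It suffices to show that these are linearly independent on $\Gamma$. There
$x=x_0+\rho\zeta$ and $\bar x=x_0+\rho/\zeta$, with $|\zeta|=1$. After this
substitution each $\psi_{n,\mu}$ is holomorphic in $\zeta\ne0$, so a linear
relation on $\Gamma$ persists for all $\zeta\ne0$.

Let $\zeta\to-\infty$ along the real axis, and define $\tau>0$ by
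$(x_0+\rho\zeta)(x_0+\rho/\zeta)=-\tau^2$. Then $\tau\to\infty$,
$x_0+\rho/\zeta\to x_0$ and $x_0+\rho\zeta\sim-\tau^2/x_0$. The asymptotic
formula for the modified Bessel function $I_n$ reads
$$
F_n(-r^2)=r^{-n}I_n(r)\sim(2\pi)^{-1/2}r^{-n-1/2}\ex^r\qquad(r\to+\infty).
$$
For either sign of $n$, it gives
$\psi_{n,\mu}\sim c_{n,\mu}\tau^{n-1/2}\ex^{\mu\tau}$ with $c_{n,\mu}\ne0$.
Distinct pairs $(n,\mu)$ have distinct orders of growth, so there is no
nontrivial relation.

\smallskip
{\it Step 3: the subdomain.} Near $\Gamma$ use the coordinates
$x(\sigma,\theta)=x_0+(\rho+\sigma)\ex^{i\theta}$. By Step 1,
$$
(\rho+\sigma)\,\varphi(x(\sigma,\theta))=\sigma\,p(\sigma,\theta),
$$
where $p$ is smooth and $p(0,\theta)$ never vanishes. Put
$Y_j(\theta)=X_j(x(0,\theta))$ and $Y=(Y_1,\dots,Y_K)$. For
$(\eta,\xi)\in\mathbf R\times\mathbf R^K$ near $(0,0)$ and $j\le K$, define the
smooth functions
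$$
H_j(\eta,\xi)=\int_0^{2\pi}\!\!\int_{-1}^{1+\xi\cdot Y(\theta)}
r\,p(\eta r,\theta)\,X_j(x(\eta r,\theta))\,dr\,d\theta .
$$
Then
$$
H_j(0,0)=0,\qquad
\frac{\partial H_j}{\partial\xi_l}(0,0)
=\int_0^{2\pi}p(0,\theta)Y_j(\theta)Y_l(\theta)\,d\theta .
$$
The last matrix is definite, by Step 2 and the constant sign of $p(0,\cdot)$. The
implicit function theorem gives $\xi=\xi(\eta)$, tending to $0$ with $\eta$, for
which all $H_j(\eta,\xi)$ vanish. For small $\eta>0$, the set
$$
\omega=\{x(\sigma,\theta):\ -\eta<\sigma<\eta(1+\xi\cdot Y(\theta))\}
$$
is an annular subdomain of $\Omega$, and the substitution $\sigma=\eta r$ shows
that
\begin{equation}\label{orth}
\int_\omega\varphi X_j\,dx=\eta^2H_j(\eta,\xi)=0\qquad(j\le K).
\end{equation}

{\it Step 4: the force.} Take $y_0=e\varphi$ and $f=L_0y_0$. Then $y_0$ is a
stationary solution of (\ref{ideal}), and
$\langle f,\varphi\rangle=\langle y_0,L_0\varphi\rangle=-\|e\varphi\|^2$. If $y$
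solves (\ref{exeq}) with $u\in\U_K$, testing with $\varphi$ and using
(\ref{orth}) gives
$$
\frac d{dt}\langle y(t),\varphi\rangle=-\|e\varphi\|^2<0 .
$$
Hence $y$ is not periodic. \qedbox

\section{Local controls}

When the control acts on $\omega\times E$, the first $K$ scalar equations of
Lemma 2.1 become a $K\times K$ linear system. To invert it we use, as in
\cite{Lei}, the unique continuation theorem for elliptic equations
\cite[Section 17.2]{Hor}: {\it if $\Omega$ is connected, (I) holds and
$c\in L^\infty(\Omega)$, then a weak solution $X\in H^1(\Omega)$ of
$L_0X=\lambda X$ that vanishes on a nonempty open set vanishes identically.}

The next statement is \cite[Lemma 4.1]{Lei}. We prove it by the invariant
subspace argument familiar from the Fattorini--Hautus controllability test
(cf.\ \cite{Fat}).

\bigskip
{\bf Lemma 4.1.} {\it The matrix
$G=\big(\int_\omega X_jX_l\,dx\big)_{1\le j,l\le K}$ is positive definite.}

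\medskip
{\it Proof.} For $u\in\U_K$ we have $\sum_{j,l}G_{jl}u_ju_l=\int_\omega u^2dx$.
We must therefore show that $Z=\{u\in\U_K:u=0\mbox{ on }\omega\}$ is trivial. The
operator $L_0$ is local and maps $\U_K$ into itself, so it maps $Z$ into itself.
It is also symmetric. If $Z\ne\{0\}$, then $Z$ contains an eigenfunction of
$L_0$, contrary to unique continuation. \qedbox

\bigskip
{\bf Proof of Theorem 1.2.} We claim that, for $g\in L^2(Q)$ and
$\vec b\in\mathbf R^K$, exactly one pair $(v,u)\in W\times\U_K$ satisfies
\begin{equation}\label{loclin}
v_t+L_0v=g+\chi_\omega\chi_Eu,\qquad v_j(0)=b_j\ \ (j\le K),\qquad v(0)=v(T),
\end{equation}
and that
\begin{equation}\label{loclinest}
\|v\|_W+m(E)\|u\|\le C_\omega D,\qquad\mbox{where}\quad
D=|\vec b|+\|g\|_{L^2(Q)} .
\end{equation}
Put $z=v(0)$ and $h=g+\chi_\omega\chi_Eu$. For $j\le K$, condition (\ref{per})
reads
$$
\Big(\int_E\ex^{-\lambda_j(T-t)}dt\Big)\sum_{l=1}^KG_{jl}u_l
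=(1-\ex^{-\lambda_jT})b_j-(Rg)_j .
$$
The integral is at least $\ex^{-|\lambda_j|T}m(E)$. By Lemma 4.1, these $K$
equations determine $u$, and $m(E)\|u\|\le C_\omega D$. Consequently
$$
\int_0^T\|h\|\,dt\le\sqrt T\,\|g\|_{L^2(Q)}+m(E)\|u\|\le C_\omega D .
$$
Now that $h$ is known, (\ref{per}) determines $z_j$ for $j>K$, and (\ref{gap})
gives $\|z\|\le|\vec b|+C\|Rh\|\le C_\omega D$. The claim follows from
(\ref{energy}).

For $w\in W$, let $(\Phi(w),\Psi(w))$ solve (\ref{loclin}) with $g=f-ew$ and
$\vec b=\vec a$. The solutions of (\ref{loc}) are the pairs $(y,\Psi(y))$ with
$y=\Phi(y)$. By (\ref{loclinest}) and (\ref{holder}),
$$
\|\Phi(w)-\Phi(\tilde w)\|_W+m(E)\|\Psi(w)-\Psi(\tilde w)\|
\le C_2\delta\|w-\tilde w\|_W ,
$$
where $C_2\ge1$ depends only on $L_0,\Omega,N,q,T,K,\omega$. For
$\delta<\varepsilon_\omega:=1/(2C_2)$, the map $\Phi$ is a contraction, which
proves existence and uniqueness. Again $(\Phi(0),\Psi(0))=(y_0,0)$, so the choice
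$w=y$, $\tilde w=0$ yields
$$
\|y-y_0\|_W+m(E)\|u\|\le2C_2\delta\|y_0\|_W
\le C_\omega\delta\big(|\vec a|+\|f\|_{L^2(Q)}\big).
$$
Squaring gives (\ref{locest}). \qedbox

\bigskip
{\bf Remark 4.2.} In \cite{Lei}, the local problem is written in the larger class
of solutions for which only the modes $j>K$ are required to be periodic. For the
control found above, $y$ is unique in that class too, after decreasing
$\varepsilon_\omega$ if necessary. Indeed, the difference $v$ of two such
solutions has $v_j(0)=0$ for $j\le K$, and satisfies (\ref{per}) with $h=-ev$ for
$j>K$. By (\ref{gap}), (\ref{energy}) and (\ref{holder}),
$\|v\|_W\le C\delta\|v\|_W$, so $v=0$ once $C\delta<1$.

\end{document}
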